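# Equal or Disjoint: A Shorter Proof of the Labeling Trick Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a shorter proof of the main theorem of Zhang, Li, Xia, Wang and Jin on multi-node representation learning. The theorem says that a node-most-expressive graph neural network (GNN), run on a suitably labeled graph and followed by an injective aggregation, identifies a node set exactly up to isomorphism. The published proof treats the two directions separately. We obtain both from one two-step equivalence about single nodes, which shows that two labeled graphs have either the same node representations or none in common. The proof uses only the definitions. It also needs less than the theorem assumes: the labels need only determine the target set within a fixed graph, and the aggregation need only tell disjoint inputs apart. We show that this condition on the aggregation cannot be weakened.

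## 1 Introduction

A GNN outputs one vector per node, whereas tasks such as link prediction ask for one vector per node set. Two approaches are common. **GAE** [1] computes node representations on the input graph and aggregates those of the target nodes. **SEAL** [2] first labels the nodes according to the target, and only then runs the GNN.

A small example shows the difference. Take the cycle on nodes $1,\dots,6$ and the targets $\{1,3\}$ and $\{1,4\}$. All six nodes are symmetric, so GAE represents the two targets identically, although one pair is at distance 2 and the other at distance 3. Now mark $\{1,3\}$ in one copy of the cycle and $\{1,4\}$ in another. No isomorphism joins the marked copies. A GNN that separates all non-isomorphic nodes therefore separates **every** node of the first copy from **every** node of the second.

Zhang et al. [3] axiomatized such markings under the name *labeling trick*, and proved that they turn most expressive node representations into most expressive node set representations. How little is needed to prove this?

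We follow the example and compare single nodes before looking at the aggregation. Two nodes get the same representation exactly when an isomorphism between the targets sends one to the other. The two collections of node representations are thus **equal or disjoint**, and the theorem follows at once (Theorem 1). The same lines prove a stronger statement (Theorem 2). The original proof is already elementary, so our gain is one of economy: one argument replaces two, and it uses weaker assumptions.

## 2 Preliminaries

This section recalls the notions of *set isomorphism*, *node-most-expressive GNN* and *labeling trick* from [3].

A graph on $V=\{1,\dots,n\}$ is a tensor $\mathbf A\in\mathbb R^{n\times n\times k}$. Its first slice is the adjacency matrix, and its other slices hold node and edge features. Feature dimensions are fixed, while $n$ may vary. A permutation $\pi\in\Pi_n$ acts on node sets by $\pi(S)=\{\pi(i)\mid i\in S\}$, and on tensors, slice by slice, by $\pi(\mathbf A)_{\pi(i),\pi(j),:}=\mathbf A_{i,j,:}$. No permutation relates graphs of different sizes.

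**Definition 1. (Set isomorphism)** We write $(S,\mathbf A)\simeq(S',\mathbf A')$ if some $\pi$ satisfies $S=\pi(S')$ and $\mathbf A=\pi(\mathbf A')$.

**Definition 2. (Node-most-expressive GNN)** A function $\mathrm{GNN}$ of a node and a graph is *node-most-expressive* if, for all graphs $\mathbf B,\mathbf B'$ and nodes $i,j$ of them,
$$\mathrm{GNN}(i,\mathbf B)=\mathrm{GNN}(j,\mathbf B')\iff \exists\,\pi:\ i=\pi(j),\ \mathbf B=\pi(\mathbf B').$$

**Definition 3. (Labeling trick)** A *labeling trick* assigns to each $(S,\mathbf A)$ a tensor $\mathbf L(S,\mathbf A)\in\mathbb R^{n\times n\times d}$ such that, for all $S,\mathbf A,S',\mathbf A',\pi$:

1. (*target-nodes-distinguishing*) if $\mathbf L(S,\mathbf A)=\pi(\mathbf L(S',\mathbf A'))$, then $S=\pi(S')$;
2. (*permutation equivariance*) $\mathbf L(\pi(S),\pi(\mathbf A))=\pi(\mathbf L(S,\mathbf A))$.

The *labeled graph* $\mathbf A^{(S)}$ consists of the $k$ slices of $\mathbf A$ followed by the $d$ slices of $\mathbf L(S,\mathbf A)$.

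An aggregation $\mathrm{AGG}$ is a function of a finite *collection* of representations. Collections may be read throughout as multisets or throughout as sets. Two collections are *disjoint* if no value occurs in both.

## 3 The cost of proving the two directions separately

This section describes the published proof [3, Appendix A] and the repetition in it.

For one direction, that proof extracts a pair of target nodes with equal representations, and from them a permutation between the labeled graphs. It splits the resulting tensor equation into a graph part and a label part, and applies property 1 to the permutation. For the other direction, it starts from a permutation between the targets and obtains the label part from property 2. It then reassembles the tensors and returns to node representations.

These are the same steps in opposite orders. They are written twice because, in this arrangement, each labeling property serves only one direction.

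We use the two properties differently. Property 2 is an **identity**, saying that permuting a labeled graph is the same as labeling the permuted input. An identity can be substituted in either direction. After the substitution, no permutation acts on a label, and we only have to compare two labeled graphs for plain equality. They are equal exactly when their inputs are. Both steps are reversible, so one pass suffices.

## 4 One equivalence for both directions

We first state the theorem and the equivalence behind it. We then record what else the proof gives. The proofs are in Appendices A–C.

### 4.1 The labeling trick theorem

**Theorem 1** (Zhang et al. [3]). *Fix a labeling trick, a node-most-expressive $\mathrm{GNN}$ and an injective $\mathrm{AGG}$. Put $\mathrm{GNN}(S,\mathbf A^{(S)}):=\mathrm{AGG}(\{\mathrm{GNN}(i,\mathbf A^{(S)})\mid i\in S\})$. For all $S,\mathbf A,S',\mathbf A'$ with $S,S'$ not both empty,*
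$$\mathrm{GNN}(S,\mathbf A^{(S)})=\mathrm{GNN}(S',\mathbf A'^{(S')})\iff(S,\mathbf A)\simeq(S',\mathbf A').$$

The exclusion of $S=S'=\emptyset$ is implicit in [3], whose proof picks a node from each set. It is also necessary, since the empty target has the output $\mathrm{AGG}(\emptyset)$ in every graph.

Our proof shows that, for any nodes $i$ and $j$, whether targets or not,
$$\mathrm{GNN}(i,\mathbf A^{(S)})=\mathrm{GNN}(j,\mathbf A'^{(S')})\iff\exists\,\pi:\ i=\pi(j),\ S=\pi(S'),\ \mathbf A=\pi(\mathbf A').\tag{$*$}$$
If the targets are isomorphic, $(*)$ matches their node representations one to one. If they are not, $(*)$ forbids even a single match.

### 4.2 The aggregation need not be injective

Since the collections are equal or disjoint, the aggregation never has to distinguish two collections that overlap. This suggests a weaker requirement.

**Definition 4. (Separating aggregation)** $\mathrm{AGG}$ is *separating* if $\mathrm{AGG}(X)\ne\mathrm{AGG}(Y)$ whenever $X$ and $Y$ are nonempty and disjoint.

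Every injective aggregation is separating. So is every rule that returns one member of its input, such as the lexicographic maximum.

**Theorem 2.** *Let $\mathrm{GNN}$ be node-most-expressive and $\mathrm{AGG}$ separating. Let $\mathbf L$ satisfy property 2, and let $S\mapsto\mathbf L(S,\mathbf A)$ be injective for each fixed $\mathbf A$. Let $R(S,\mathbf A)$ be a nonempty set of readout nodes with $R(\pi(S),\pi(\mathbf A))=\pi(R(S,\mathbf A))$ for all $S,\mathbf A,\pi$. Then*
$$\Gamma(S,\mathbf A):=\mathrm{AGG}(\{\mathrm{GNN}(i,\mathbf A^{(S)})\mid i\in R(S,\mathbf A)\})$$
*satisfies $\Gamma(S,\mathbf A)=\Gamma(S',\mathbf A')\iff(S,\mathbf A)\simeq(S',\mathbf A')$.*

No weaker condition on the aggregation works for all node-most-expressive GNNs.

**Proposition 1.** *Allow node features ($k\ge2$), and fix a labeling trick and an aggregation of vectors in $\mathbb R^p$, $p\ge1$. If the conclusion of Theorem 1 holds for every node-most-expressive function with values in $\mathbb R^p$, then the aggregation is separating.*

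### 4.3 Discussion

**Subgraph-level readout.** SEAL reads out its subgraph with SortPooling [4], which sorts the node representations and keeps a fixed number of them. This readout is neither injective nor restricted to $S$, so Theorem 1 does not cover it. With lexicographic sorting, its first output row is a member of its input, so it is separating. Theorem 2 then applies with $R=V$. This choice of $R$ also handles empty targets.

**More labelings.** The label $\deg(i)+\mathbf 1[i\in S]$ is equivariant and determines $S$ once the graph is known, so Theorem 2 applies to it. It violates property 1. Indeed, on three nodes, the edgeless graph with target $\{1,2,3\}$ and the graph with the single edge $\{1,2\}$ and target $\{3\}$ both get labels $(1,1,1)$.

**Local isomorphism.** Theorem 1 holds for all graphs, and in particular for $h$-hop enclosing subgraphs labeled after extraction. This gives the local version in [3, Corollary 1].

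## 5 Related work

Srinivasan and Ribeiro [5] describe most expressive representations in terms of orbits. They note that the most expressive representations of all nodes determine a graph up to isomorphism, and that those of two endpoints do not determine a link. Target-dependent labels were used in SEAL [2] and generalized in Distance Encoding [6]. Later work applies them to subgraph tasks [7] and compares the expressive power of message-passing link models [8].

The closest work is that of Zhang et al. [3], to whom the theorem and its definitions are due. The observation that one matched pair of nodes forces an isomorphism is the first half of their proof. The journal version by Wang, Li and Zhang [9, Section 4.3] restates the theorem together with the graph-level equivalence $(S,\mathbf A)\simeq(S',\mathbf A')\Leftrightarrow\mathbf A^{(S)}\simeq\mathbf A'^{(S')}$. Equivalence $(*)$ is a rooted form of that statement, proved here directly. Keeping the root lets it speak about node representations with no further step. Encoding distinguished nodes by colors is standard in graph isomorphism testing [10], and "equal or disjoint" is the familiar behavior of group orbits.

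Our proof differs from that of [3] in three ways. 1) Its three displayed chains, with eleven implications in total, become two equivalences and a short case distinction. 2) Property 1 is needed only for the identity permutation and a single graph. 3) Injectivity of the aggregation is needed only on disjoint inputs. The argument of [3] could also be adapted to the assumptions of Theorem 2, and we claim no new proof technique. This line-by-line comparison is with [3]; we have not made one with the appendix of [9], which credits the theorem to [3].

## 6 Conclusions

In this paper, we derived the labeling trick theorem from a single equivalence about node representations. Moving the permutation inside the labeling makes each step reversible, and shows that two labeled graphs share all of their node representations or none. The theorem therefore holds for any separating aggregation, including one that keeps a single node's representation.

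## References

[1] T. N. Kipf and M. Welling. Variational graph auto-encoders. arXiv:1611.07308, 2016.

[2] M. Zhang and Y. Chen. Link prediction based on graph neural networks. *NeurIPS*, 2018.

[3] M. Zhang, P. Li, Y. Xia, K. Wang, and L. Jin. Labeling trick: A theory of using graph neural networks for multi-node representation learning. *NeurIPS*, 2021. arXiv:2010.16103.

[4] M. Zhang, Z. Cui, M. Neumann, and Y. Chen. An end-to-end deep learning architecture for graph classification. *AAAI*, 2018.

[5] B. Srinivasan and B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. *ICLR*, 2020. arXiv:1910.00452.

[6] P. Li, Y. Wang, H. Wang, and J. Leskovec. Distance encoding: Design provably more powerful neural networks for graph representation learning. *NeurIPS*, 2020.

[7] X. Wang and M. Zhang. GLASS: GNN with labeling tricks for subgraph representation learning. *ICLR*, 2022.

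[8] V. Lachi, F. Ferrini, A. Longa, B. Lepri, A. Passerini, and M. Jaeger. Bridging theory and practice in link representation with graph neural networks. *NeurIPS*, 2025. arXiv:2506.24018.

[9] X. Wang, P. Li, and M. Zhang. Improving graph neural networks on multi-node tasks with the labeling trick. *Journal of Machine Learning Research*, 26:1–44, 2025. arXiv:2304.10074.

[10] B. D. McKay and A. Piperno. Practical graph isomorphism, II. *Journal of Symbolic Computation*, 60:94–112, 2014.

## A Proof of Theorem 1

Write $z_i=\mathrm{GNN}(i,\mathbf A^{(S)})$ and $z'_j=\mathrm{GNN}(j,\mathbf A'^{(S')})$. The theorem states that $\mathrm{AGG}(\{z_i\mid i\in S\})=\mathrm{AGG}(\{z'_j\mid j\in S'\})$ if and only if $(S,\mathbf A)\simeq(S',\mathbf A')$.

*Proof.* For all nodes $i$ of $\mathbf A$ and $j$ of $\mathbf A'$,
$$
\begin{aligned}
z_i=z'_j&\iff\exists\,\pi:\ i=\pi(j),\ \ \mathbf A^{(S)}=\big(\pi(\mathbf A')\big)^{(\pi(S'))}&&\qquad(1)\\
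&\iff\exists\,\pi:\ i=\pi(j),\ \ S=\pi(S'),\ \ \mathbf A=\pi(\mathbf A').&&\qquad(2)
\end{aligned}
$$
Step (1) is Definition 2, with $\pi$ moved inside the labeling by property 2. Step (2) holds because a labeled graph determines its graph (the first $k$ slices) and its target (property 1 for the identity permutation).

If $(S,\mathbf A)\simeq(S',\mathbf A')$ under $\pi$, then $\pi$ maps $S'$ bijectively onto $S$ with $z_{\pi(j)}=z'_j$, so the two collections are equal. Otherwise the condition in (2) never holds, so they are disjoint, and unequal since they are not both empty. As $\mathrm{AGG}$ is injective, the theorem follows. ∎

## B Proof of Theorem 2

The theorem states that the conclusion persists for labels injective on each fixed graph, an equivariant nonempty readout set $R$, and a separating $\mathrm{AGG}$.

*Proof.* Step (1) is unchanged. In step (2), the first $k$ slices give $\mathbf A=\pi(\mathbf A')$. The other slices then read $\mathbf L(S,\mathbf A)=\mathbf L(\pi(S'),\mathbf A)$, which gives $S=\pi(S')$. The converse is substitution, so $(*)$ still holds.

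An isomorphism $\pi$ between the targets maps $R(S',\mathbf A')$ bijectively onto $R(S,\mathbf A)$ with $z_{\pi(j)}=z'_j$, so the aggregated collections are equal. If there is no isomorphism, the collections are nonempty and disjoint, and $\mathrm{AGG}$ gives them different values. ∎

## C Proof of Proposition 1

The proposition states that an aggregation which works for every node-most-expressive function into $\mathbb R^p$ is separating.

*Proof.* Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_m\}$ be nonempty and disjoint. Give each distinct vector $x$ occurring in them its own real number $c(x)$. Let $\mathbf A$ be the edgeless $n$-node graph with $\mathbf A_{i,i,2}=c(x_i)$ and all other entries zero. Build $\mathbf A'$ from $Y$ in the same way, and let $S,S'$ be the full node sets. The two graphs share no node feature, so $(S,\mathbf A)\not\simeq(S',\mathbf A')$.

Take a node-most-expressive function $g$ into $\mathbb R^p$. One exists because rooted graphs have only continuum many isomorphism classes. Let $z_i,z'_j$ be its values on the two labeled graphs.

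Two of these $n+m$ nodes get the same value exactly when they have the same feature. Indeed, by $(*)$, equal values require a feature-preserving permutation sending one node to the other. Conversely, two nodes with the same feature lie in the same graph, and swapping them preserves that graph and its target, so $(*)$ gives them equal values.

Hence $z_i\mapsto x_i$, $z'_j\mapsto y_j$ is a well-defined bijection between two finite subsets of $\mathbb R^p$. Extend it to a bijection $\psi$ of $\mathbb R^p$. Then $\psi\circ g$ is node-most-expressive and produces the collections $X$ and $Y$ on two non-isomorphic targets. By assumption, $\mathrm{AGG}(X)\ne\mathrm{AGG}(Y)$. ∎
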